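# The Bootstrap Central Limit Theorem for Complex Survey Data: A Midpoint Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests based on complex survey data can be calibrated with bootstrap weights, and their validity rests on the bootstrap central limit theorem of Kim, Rao and Wang (2024). The original proof first establishes the consistency of the estimator and of its bootstrap replicate. The shorter route through convexity needs a theorem on the uniform convergence of concave functions. In this paper, we give a self-contained proof that needs neither step. It rests on one elementary inequality, in which the score is evaluated halfway between the estimator and its linear approximation. Three of the nine original regularity conditions are not used, and the bootstrap score has to be asymptotically normal only at the true parameter. The same argument gives the limiting distributions of the likelihood-ratio and quasi-score statistics and of their bootstrap versions.

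*Keywords:* Bootstrap weights; Concavity; Likelihood-ratio test; Quasi-score test.

## 1. INTRODUCTION

A large-sample test requires an approximation to the null distribution of its statistic. With survey data, unequal weights and clustering usually invalidate the chi-squared approximation, and the limit is instead a linear combination of chi-squared variables with unknown coefficients. Rao and Scott (1984), Rao, Scott and Skinner (1998) and Lumley and Scott (2014) developed tests that account for the design through estimated covariance matrices or design effects. Beaumont and Bocci (2009) used bootstrap weights to calibrate Wald tests in linear regression.

Kim, Rao and Wang (2024), hereafter KRW, extended bootstrap calibration to likelihood-ratio and quasi-score tests. Their main result, Theorem 2, is a bootstrap central limit theorem for the pseudo maximum likelihood estimator. They first prove that the estimator and its replicate are consistent, using variance conditions and the uniform convergence of concave functions (Rockafellar 1970, Theorem 10.8). They then expand the bootstrap score about the estimator. This point is random, so they need a central limit theorem that is uniform in the parameter.

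Haberman (1989), Pollard (1991) and Niemiro (1992) showed that concavity makes a separate consistency proof unnecessary. The shortest general version of this method known to us is the Basic Corollary of Hjort and Pollard (1993). Its proof has two parts: a convexity lemma turns pointwise convergence into uniform convergence, and a second lemma compares the optimizers of two uniformly close functions. The convexity lemma remains a basic tool in recent work (Brunel 2025), and Ritov (1987) gave an analogue for monotone scores. Spokoiny (2024) instead obtained expansions from smoothness bounds that hold throughout a neighborhood.

In this paper, we replace both parts of the convexity method by one inequality. If $L$ is concave and differentiable and $L(T)\ge L(t)$, then, for every vector $z$,
$$
\|T-z\|\le \|T+z-2t\|+2\|\nabla L(t)-(z-t)\|. \tag{1}
$$
We take $T$ to be the standardized estimator and $z$ the standardized score. Choosing $t$ near their midpoint makes the first term small. The second term is the error in linearizing the score at $t$. Since $t$ can be taken from a fixed finite set, pointwise convergence of that error is enough. The argument also proves the Basic Corollary itself without the convexity lemma, so its brevity costs no generality.

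The ingredients are classical. Rewriting $a^{\mathrm T}b\ge0$ as $\|a-b\|\le\|a+b\|$, which gives (1), is the device of Minty (1962) for monotone operators. For a scalar parameter, locating an estimator from the sign of the score at fixed points goes back at least to Huber (1964). Linearizing an estimator and its replicate at the true parameter and then subtracting is standard; see Bose and Chatterjee (2003) and Cheng and Huang (2010). Our contribution is the midpoint argument, which we have not seen used for this purpose.

Section 2 fixes the notation and treats the original estimator. Section 3 states the bootstrap central limit theorem. Sections 4 and 5 cover the two tests, and Section 6 concludes. The conditions and proofs are in the Supplementary Material, where Sections S2 and S3 contain the entire proof of the main theorem.

## 2. BASIC SETUP

Let $A$ be a probability sample of size $n$, with weights $w_i\ge0$, from a finite population of size $N$. The population follows a super-population model with true parameter $\theta_0\in\Theta\subset\mathbb R^p$. The design may be informative and $n$ may be random. Limits are taken as $N\to\infty$, with $n\to\infty$ in probability, and the index $N$ is omitted.

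For a log-likelihood or quasi-likelihood $l(\theta;y)$, where $y$ includes any covariates, write
$$
l_w(\theta)=N^{-1}\sum_{i\in A}w_i\,l(\theta;y_i),\qquad
\hat S_w(\theta)=\nabla l_w(\theta),\qquad
\hat I_w(\theta)=-\nabla^2 l_w(\theta).
$$
The pseudo maximum likelihood estimator $\hat\theta$ is any measurable maximizer of $l_w$. Since $l$ will be concave, this is the same as a root of $\hat S_w$. Estimators and statistics take arbitrary values when they are undefined, and the proofs show that this happens with probability tending to zero.

Let $\mathcal I(\theta)=E\{-\nabla^2 l(\theta;Y)\}$ and $J=\mathcal I(\theta_0)$. Let $\Sigma_S$ be the asymptotic covariance matrix of $\sqrt n\,\hat S_w(\theta_0)$, and put $\Sigma_\theta=J^{-1}\Sigma_SJ^{-1}$. We use Conditions R1–R5 of Section S1, all of which are contained in Conditions C1–C9 of KRW.

**Theorem 1.** *Under Conditions R1–R3,*
$$
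\sqrt n(\hat\theta-\theta_0)=J^{-1}\sqrt n\,\hat S_w(\theta_0)+o_p(1), \tag{2}
$$
*and hence $\sqrt n(\hat\theta-\theta_0)\to N(0,\Sigma_\theta)$ in distribution.*

This is Theorem 1 of KRW. We prove it in Section S2 by an argument that applies unchanged to the bootstrap weights.

## 3. BOOTSTRAP CALIBRATION

Given the sample, let $w_i^*$ be randomly generated bootstrap weights, such as the rescaled weights that arise from the method of Rao and Wu (1988). Define $l_w^*$, $\hat S_w^*$, $\hat I_w^*$ and $\hat\theta^*$ by using $w_i^*$ in place of $w_i$.

The symbols $P$, $E$, $o_p$ and $O_p$ refer jointly to the model, the design and the bootstrap, while $E_*$ is expectation given the sample. As usual, $X^*\mid A\to X$ means that
$$
\sup_f\,|E_*f(X^*)-Ef(X)|=o_p(1), \tag{3}
$$
where $f$ ranges over the functions bounded by one with Lipschitz constant at most one.

**Theorem 2.** *Under Conditions R1–R5,*
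$$
\sqrt n(\hat\theta^*-\hat\theta)=J^{-1}\sqrt n\{\hat S_w^*(\theta_0)-\hat S_w(\theta_0)\}+o_p(1), \tag{4}
$$
*and*
$$
\sqrt n(\hat\theta^*-\hat\theta)\mid A\longrightarrow N(0,\Sigma_\theta). \tag{5}
$$

Theorem 2, proved in Section S3, contains Theorem 2 of KRW.

Conditions R3 and R4 require uniform convergence of the information matrices over a set $\mathcal B$, with the supremum inside the probability. This is the form used in the proof of KRW. Their calculations for particular designs bound moments at each $\theta$, and such bounds directly give only the weaker statements
$$
\sup_{\theta\in\mathcal B}P\{\|\hat I_w(\theta)-\mathcal I(\theta)\|>\epsilon\}\to0,\qquad
\sup_{\theta\in\mathcal B}P\{\|\hat I_w^*(\theta)-\hat I_w(\theta)\|>\epsilon\}\to0 \tag{6}
$$
for every $\epsilon>0$. Because the midpoint argument uses the score only at fixed points, it covers this form as well.

**Theorem 3.** *Suppose that $n$ is nonrandom and that $E\hat I_w(\theta)=E\hat I_w^*(\theta)=\mathcal I(\theta)$ on $\mathcal B$. Then Theorems 1 and 2 remain true when the uniform convergence in Conditions R3 and R4 is replaced by (6).*

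The proof is in Section S4. The assumption on expectations holds when the sampling weights are design-unbiased and $E_*w_i^*=w_i$. If $n$ is random and $n/n_0\to1$ in probability for a nonrandom $n_0$, the theorem can be applied with $n_0$ in place of $n$.

## 4. LIKELIHOOD-RATIO TEST

Partition $\theta=(\theta_1^{\mathrm T},\theta_2^{\mathrm T})^{\mathrm T}$, where $\theta_2$ has dimension $q$ with $1\le q\le p$, and consider $H_0:\theta_2=\theta_2^{(0)}$. Let $\hat\theta^{(0)}$ maximize $l_w$ subject to $\theta_2=\theta_2^{(0)}$, and let $\hat\theta^{*(0)}$ maximize $l_w^*$ subject to $\theta_2=\hat\theta_2$. The test statistic and its replicate are
$$
W=2n\{l_w(\hat\theta)-l_w(\hat\theta^{(0)})\},\qquad
W^*=2n\{l_w^*(\hat\theta^*)-l_w^*(\hat\theta^{*(0)})\}.
$$

Let $\Sigma_{\theta,2}$ be the lower right $q\times q$ block of $\Sigma_\theta$. Let $J_{22\cdot1}=J_{22}-J_{21}J_{11}^{-1}J_{12}$, read as $J$ when $q=p$. Define $\mathcal G_1=\sum_{i=1}^q c_iZ_i^2$, where the $c_i$ are the eigenvalues of $\Sigma_{\theta,2}J_{22\cdot1}$ and the $Z_i$ are independent standard normal variables.

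**Theorem 4.** *Under Conditions R1–R5, $W^*\mid A\to\mathcal G_1$. If $H_0$ holds, then also $W\to\mathcal G_1$ in distribution.*

The limit of $W$ is due to Lumley and Scott (2014). The limit of $W^*$ is Theorem 4 of KRW, and the case $q=p$ is their Theorem 3. All are proved together in Section S5.

## 5. QUASI-SCORE TEST

The quasi-score statistic and its replicate are
$$
X_{QS}^2=\big(\hat S_w^{\mathrm T}\hat I_w^{-1}\hat S_w\big)(\hat\theta^{(0)}),\qquad
X_{QS}^{2*}=\big(\hat S_w^{*\mathrm T}\hat I_w^{*-1}\hat S_w^*\big)(\hat\theta^{*(0)}).
$$
The first block of each score vanishes at the restricted maximizer, so these expressions equal the Schur-complement forms used by KRW.

**Theorem 5.** *Under Conditions R1–R5, $nX_{QS}^{2*}\mid A\to\mathcal G_1$. If $H_0$ holds, then also $nX_{QS}^2\to\mathcal G_1$ in distribution.*

This recovers Theorems 5 and 6 of KRW. The proof is again in Section S5.

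## 6. CONCLUDING REMARKS

Inequality (1) gives the existence, consistency, rate and linear representation of a concave maximizer in one step. Applying it to the two sets of weights proves the bootstrap central limit theorem, and applying it on a subspace gives the tests.

As in the theorem of KRW, asymptotic normality of the weighted score and of its replicate is a hypothesis, to be checked for each design and each choice of bootstrap weights. We have not repeated their design-specific calculations or their treatment of categorical data. Theorem 2 shows that the normality needs to be checked only at $\theta_0$.

## REFERENCES

Beaumont, J.-F. and Bocci, C. (2009), "A practical bootstrap method for testing hypotheses from survey data," *Survey Methodology*, 35, 25–35.

Bose, A. and Chatterjee, S. (2003), "Generalized bootstrap for estimators of minimizers of convex functions," *Journal of Statistical Planning and Inference*, 117, 225–239.

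Brunel, V.-E. (2025), "Asymptotics of constrained M-estimation under convexity," arXiv:2511.04612.

Cheng, G. and Huang, J. Z. (2010), "Bootstrap consistency for general semiparametric M-estimation," *The Annals of Statistics*, 38, 2884–2915.

Haberman, S. J. (1989), "Concavity and estimation," *The Annals of Statistics*, 17, 1631–1661.

Hjort, N. L. and Pollard, D. (1993), "Asymptotics for minimisers of convex processes," technical report, arXiv:1107.3806.

Huber, P. J. (1964), "Robust estimation of a location parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

Kim, J. K., Rao, J. N. K. and Wang, Z. (2024), "Hypotheses testing from complex survey data using bootstrap weights: A unified approach," *Journal of the American Statistical Association*, 119, 1229–1239. Our numbering follows the version of arXiv:1902.08944 that has Conditions C1–C9.

Lumley, T. and Scott, A. (2014), "Tests for regression models fitted to survey data," *Australian & New Zealand Journal of Statistics*, 56, 1–14.

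Minty, G. J. (1962), "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, 29, 341–346.

Niemiro, W. (1992), "Asymptotics for M-estimators defined by convex minimization," *The Annals of Statistics*, 20, 1514–1533.

Pollard, D. (1991), "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, 7, 186–199.

Rao, J. N. K. and Scott, A. J. (1984), "On chi-squared tests for multiway contingency tables with cell proportions estimated from survey data," *The Annals of Statistics*, 12, 46–60.

Rao, J. N. K., Scott, A. J. and Skinner, C. J. (1998), "Quasi-score tests with survey data," *Statistica Sinica*, 8, 1059–1070.

Rao, J. N. K. and Wu, C. F. J. (1988), "Resampling inference with complex survey data," *Journal of the American Statistical Association*, 83, 231–241.

Ritov, Y. (1987), "Tightness of monotone random fields," *Journal of the Royal Statistical Society, Series B*, 49, 331–333.

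Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Spokoiny, V. (2024), "Finite sample expansions and risk bounds in high-dimensional SLS models," arXiv:2404.14227.

## SUPPLEMENTARY MATERIAL

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $I_p$ is the $p\times p$ identity matrix.

## S1. REGULARITY CONDITIONS

**R1.** The set $\Theta$ is open and convex, and $l(\theta;y)$ is concave and twice continuously differentiable in $\theta$.

**R2.** $\sqrt n\,\hat S_w(\theta_0)\to N(0,\Sigma_S)$ in distribution.

**R3.** The matrix $J$ is invertible, and $\sup_{\theta\in\mathcal B}\|\hat I_w(\theta)-\mathcal I(\theta)\|=o_p(1)$ for a compact set $\mathcal B\subset\Theta$ with $\theta_0$ in its interior.

**R4.** The bootstrap weights are nonnegative, and $\sup_{\theta\in\mathcal B}\|\hat I_w^*(\theta)-\hat I_w(\theta)\|=o_p(1)$.

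**R5.** $\sqrt n\{\hat S_w^*(\theta_0)-\hat S_w(\theta_0)\}\mid A\to N(0,\Sigma_S)$.

In the notation of KRW, $\Sigma_S$ is $\Sigma_S(\theta_0)$. Condition R1 is part of their C1, and Conditions R2 and R3 are their C4 and C5. Condition R4 combines the nonnegativity in C7 with C9. They state C9 conditionally on the sample, and taking expectations of the conditional probabilities gives the form above. Condition R5 is C8 at the single point $\theta_0$.

We do not use their variance conditions C2, C3 and C6, the integrability and identification assumptions in C1, or the moment identities in C7.

## S2. PROOF OF THEOREM 1

We begin with the midpoint argument.

**Lemma S1.** *Let $L$ be a random concave differentiable function on an open convex subset of a fixed Euclidean space, and suppose that its domain contains any given ball with probability tending to one. Let $z=O_p(1)$, and suppose that*
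$$
r(t):=\nabla L(t)-(z-t)=o_p(1)\quad\text{for each fixed }t.
$$
*Then, for every $\eta>0$, with probability tending to one, $L$ has a maximizer and all its maximizers lie within $\eta$ of $z$.*

*Proof of Lemma S1.* We may assume that $\eta=4\epsilon<1$. Fix $K>0$, let $D=\{t:\|t\|\le K+1\}$, and take a finite set $G\subset D$ that comes within $\epsilon$ of every point of $D$. Consider the event that $D$ lies in the domain of $L$, $\|z\|\le K$ and $\max_{t\in G}\|r(t)\|\le\epsilon$. Since $G$ is finite, this event fails with probability at most $P(\|z\|>K)+o(1)$. As $K$ is arbitrary, it suffices to prove the assertion on this event.

Let $T$ be any maximizer of $L$ over the compact set $D$, and choose $t\in G$ within $\epsilon$ of the midpoint $(T+z)/2\in D$. By concavity,
$$
(T-t)^{\mathrm T}\nabla L(t)\ge L(T)-L(t)\ge0 .
$$
Hence $\|T-t-\nabla L(t)\|\le\|T-t+\nabla L(t)\|$, that is,
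$$
\|T-z-r(t)\|\le\|T+z-2t+r(t)\| .
$$
The triangle inequality now gives (1), and so
$$
\|T-z\|\le\|T+z-2t\|+2\|r(t)\|\le4\epsilon<1 .
$$
In particular, no maximizer over $D$ lies on the boundary of $D$. By concavity, $T$ is therefore a global maximizer. There is no global maximizer outside $D$, since the segment joining it to $T$ would consist of maximizers and would cross the boundary. ∎

*Proof of Theorem 1.* The matrix $J$ is positive definite, because it is invertible and is the expectation of a nonnegative definite matrix. Put $\theta(t)=\theta_0+n^{-1/2}J^{-1/2}t$, and define
$$
L(t)=n\{l_w(\theta(t))-l_w(\theta_0)\},\qquad z=\nabla L(0)=\sqrt n\,J^{-1/2}\hat S_w(\theta_0).
$$
By Condition R1, $L$ is concave and its domain is as required in Lemma S1. By Condition R2, $z=O_p(1)$.

By Condition R3, for every $\epsilon>0$ some realization of the continuous function $\hat I_w$ is within $\epsilon$ of $\mathcal I$ throughout $\mathcal B$. Thus $\mathcal I$ is continuous on $\mathcal B$. Using Condition R3 again, we have, uniformly for $t$ in any fixed ball,
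$$
\nabla^2L(t)=-J^{-1/2}\hat I_w(\theta(t))J^{-1/2}=-I_p+o_p(1),\qquad \nabla L(t)=z-t+o_p(1), \tag{S.1}
$$
where the second relation follows by integrating the first from $0$ to $t$.

By Lemma S1, the maximizer $\hat t=\sqrt n\,J^{1/2}(\hat\theta-\theta_0)$ of $L$ exists with probability tending to one and satisfies $\hat t=z+o_p(1)$. This is (2), and the normal limit follows from Condition R2. ∎

## S3. PROOF OF THEOREM 2

Define $L^*$ and $z^*$ as above with $l_w^*$ in place of $l_w$, keeping the same center $\theta_0$. By Conditions R1, R3 and R4, $L^*$ is concave and $\sup_{\mathcal B}\|\hat I_w^*-\mathcal I\|=o_p(1)$. Hence (S.1) holds for $(L^*,z^*)$.

Taking expectations in (3) shows that the convergence in Condition R5 also holds unconditionally. Thus $z^*=z+(z^*-z)=O_p(1)$, and Lemma S1 gives
$$
\sqrt n(\hat\theta^*-\theta_0)=J^{-1}\sqrt n\,\hat S_w^*(\theta_0)+o_p(1).
$$
Subtracting (2) proves (4).

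By Condition R5, the leading term of (4) converges conditionally to $N(0,\Sigma_\theta)$. The remainder $e$ in (4) changes the left side of (3) by at most $E_*\min(\|e\|,2)$. This quantity is $o_p(1)$, since its expectation $E\min(\|e\|,2)$ tends to zero. This proves (5). ∎

*Remark.* The following observation justifies the comparison in Section 1 and is not needed for the theorems. The proof of Lemma S1 holds for a nondifferentiable concave $L$, with any supergradient $g(t)$ in place of $\nabla L(t)$. Suppose only that $L(t)=z^{\mathrm T}t-\|t\|^2/2+o_p(1)$ for each fixed $t$, with $z=O_p(1)$. For a unit vector $u$ and $h>0$,
$$
L(t+hu)-L(t)\le h\,u^{\mathrm T}g(t)\le L(t)-L(t-hu).
$$
Hence $|u^{\mathrm T}\{g(t)-(z-t)\}|\le h/2+o_p(1)$. Since $h$ is arbitrary, Lemma S1 applies. Up to a sign and a linear change of variable, this is the Basic Corollary of Hjort and Pollard (1993).

## S4. PROOF OF THEOREM 3

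Sections S2 and S3 used uniform convergence only to show that $r(t)=o_p(1)$ for fixed $t$, for $L$ and for $L^*$. We derive this from (6). Let $H$ denote either $\hat I_w$ or $\hat I_w^*$, so that
$$
\delta_N(\epsilon):=\sup_{\theta\in\mathcal B}P\{\|H(\theta)-\mathcal I(\theta)\|>\epsilon\}\to0 .
$$

First, we show that $\mathcal I$ is continuous at $\theta_0$. Fix $N$ with $\delta_N(\epsilon)<1/3$. Since $H$ is continuous, $P\{\|H(\theta)-H(\theta_0)\|>\epsilon\}<1/3$ for $\theta$ near $\theta_0$. For such $\theta$, the three differences $\mathcal I(\theta)-H(\theta)$, $H(\theta)-H(\theta_0)$ and $H(\theta_0)-J$ all have norm at most $\epsilon$ with positive probability. Therefore $\|\mathcal I(\theta)-J\|\le3\epsilon$.

Next, let $\theta_N\to\theta_0$ be any nonrandom sequence. Then $H(\theta_N)\to J$ in probability and $EH(\theta_N)\to J$. For a fixed vector $u$, put $X=u^{\mathrm T}H(\theta_N)u\ge0$ and $m=u^{\mathrm T}Ju$. As in Scheffé's lemma,
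$$
E|X-m|=E(X-m)+2E(m-X)_+\to0,
$$
because $(m-X)_+$ is bounded by $m$ and tends to zero in probability. By polarization, $E\|H(\theta_N)-J\|\to0$.

Finally, $r(t)=\int_0^1J^{-1/2}\{J-H(\theta(st))\}J^{-1/2}t\,ds$. Since the sequence $\theta_N$ was arbitrary,
$$
E\|r(t)\|\le\|J^{-1}\|\,\|t\|\sup_{0\le s\le1}E\|H(\theta(st))-J\|\to0 .
$$
Thus $r(t)=o_p(1)$. ∎

## S5. PROOF OF THEOREMS 4 AND 5

Let $M$ consist of the last $q$ rows of $J^{-1/2}$, and let $\mathcal N$ be its null space. Then $Q=M^{\mathrm T}(MM^{\mathrm T})^{-1}M$ is the orthogonal projection onto $\mathcal N^\perp$. The points $\theta(t)$ and $\theta(a)$ have the same second block exactly when $t\in a+\mathcal N$.

We treat the original and bootstrap statistics together by setting
$$
(\Lambda,\zeta,a)=(L,z,0)\ \text{ under }H_0,\qquad\text{or}\qquad(\Lambda,\zeta,a)=(L^*,z^*,\hat t\,).
$$
In both cases $\zeta$ and $a$ are $O_p(1)$, and (S.1) holds for $(\Lambda,\zeta)$. Let $T$ maximize $\Lambda$, and let $T_0$ maximize it over $a+\mathcal N$. The likelihood-ratio statistic and $n$ times the quasi-score statistic are, respectively,
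$$
2\{\Lambda(T)-\Lambda(T_0)\}\qquad\text{and}\qquad
\nabla\Lambda(T_0)^{\mathrm T}\{-\nabla^2\Lambda(T_0)\}^{-1}\nabla\Lambda(T_0). \tag{S.2}
$$

We have already shown that $T=\zeta+o_p(1)$. Since (S.1) is uniform on balls, it holds at any $O_p(1)$ argument. Hence, on the Euclidean space $\mathcal N$, the concave function $u\mapsto\Lambda(a+u)$ has gradient $(I_p-Q)(\zeta-a)-u+o_p(1)$ at each fixed $u$. By Lemma S1, $T_0$ exists with probability tending to one and $T_0=a+(I_p-Q)(\zeta-a)+o_p(1)$. Equivalently,
$$
\zeta-T_0=Q(\zeta-a)+o_p(1). \tag{S.3}
$$
When $q=p$, this is immediate from $T_0=a$.

Integrating (S.1) once more gives $2\Lambda(t)=\|\zeta\|^2-\|\zeta-t\|^2+o_p(1)$ uniformly on balls. Together with (S.1) and (S.3), this shows that both statistics in (S.2) equal
$$
\|Q(\zeta-a)\|^2+o_p(1).
$$

Let $\xi\sim N(0,J^{-1/2}\Sigma_SJ^{-1/2})$. In the first case, $\zeta-a=z$ converges in distribution to $\xi$ by Condition R2. In the second, $\zeta-a=z^*-z+o_p(1)$ converges conditionally to $\xi$ by Condition R5. By the continuous mapping theorem, with remainders handled as in Section S3, the limit of each statistic is
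$$
\|Q\xi\|^2=(M\xi)^{\mathrm T}(MM^{\mathrm T})^{-1}(M\xi).
$$
Here $M\xi\sim N(0,\Sigma_{\theta,2})$. Also, $MM^{\mathrm T}$ is the lower right block of $J^{-1}$, so its inverse is $J_{22\cdot1}$. Diagonalizing $J_{22\cdot1}^{1/2}\Sigma_{\theta,2}J_{22\cdot1}^{1/2}$, whose eigenvalues are $c_1,\ldots,c_q$, shows that $\|Q\xi\|^2$ has the distribution of $\mathcal G_1$. ∎
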